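# A Short Proof of the Communication Lower Bound for Distributed Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Ding, Huang and Xu (ISAAC 2016) showed that a $(1-\epsilon)$-approximation of one-class Support Vector Machine (SVM), on points of $\mathbb{R}^d$ spread over $k$ nodes, needs $\Omega(kd)$ communication in the coordinator model when $\epsilon<\frac{\sqrt{17}-4}{16d}$. We give a short proof that uses no earlier lower bound and works for all $k\ge 2$ and $0\le\epsilon<\frac12$. Their theorem is stated in transmitted points, while their reduction counts bits, and we treat both measures. Deterministic algorithms need $\Omega(kd)$ points, provided that transmitted numbers have the same finite word length as the input, up to a constant factor. Randomized algorithms with error at most $\frac13$ need $\Omega(kd)$ bits. The first bound comes from counting strings and the second from one application of the Cauchy–Schwarz inequality. The hard inputs have small margins and exponentially many points in $d$.

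**Keywords and phrases** Communication Complexity, Coordinator Model, Polytope Distance, SVM

## 1 Introduction

When the training data of an SVM are stored at many sites, one would like to know how much communication is unavoidable. For one-class SVM, training amounts to finding the point of the convex hull of the data that is nearest to the origin, which is known as the *polytope distance* problem [3]. The main theorem of Liu, Ding, Huang and Xu [6, Theorem 6] says that a $(1-\epsilon)$-approximation needs $\Omega(kd)$ communication for $k$ nodes in dimension $d$, whenever $\epsilon<\frac{\sqrt{17}-4}{16d}$. It has since served as a benchmark for distributed SVM algorithms [4].

The proof in [6] has two layers. The geometric layer encodes the bitwise OR of $k$ vectors in a point set and shows, through a series of estimates, that an approximate solution determines the OR. The second layer is the lower bound of Phillips, Verbin and Zhang [8] for this $k$-OR problem, which in turn rests on Razborov's bound for set disjointness [9]. Multiparty disjointness can also be treated by information complexity [1].

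There is also a question of units. The cost in [6] is defined as the number of transmitted points, but the $k$-OR bound counts bits. In the instances of [6], the input of a node is determined by $d$ bits, so one point per node conveys everything. That reduction therefore gives $\Omega(kd)$ bits, and a bound of $\Omega(kd)$ points needs different instances.

The work closest to ours in method is that of Vempala, Wang and Woodruff [10]. They prove a deterministic bound of $\Omega(kd^2L)$ bits for linear systems with $L$-bit coefficients, by testing equality within a family of $2^{\Omega(d^2L)}$ systems. The family comes from a singularity estimate for random matrices. They also obtain a randomized bound for feasibility of planar linear programs from lopsided set disjointness, using exponentially many constraints. We borrow both plans. Averaging over the links of the network is the symmetrization idea of [8], and the rectangle and discrepancy arguments are standard [5]. Our constructions also draw on two classical facts about threshold functions: there are $2^{\Omega(d^2)}$ of them, and a chain of inequalities can force exponentially large weights [7]. Everything we need is proved below.

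In this paper we arrange that the *length* of an approximate solution reveals whether the nodes hold a pair of opposite vectors, and we show directly that such a pair is expensive to detect. Compared with the earlier proof, (1) no optimum is computed and no solution is decoded; (2) neither $k$-OR, set disjointness nor information theory is used; (3) every $\epsilon<\frac12$ is allowed; and (4) besides $\Omega(kd)$ bits for randomized algorithms, we obtain $\Omega(kd)$ finite-precision points for deterministic ones. We do not claim $\Omega(kd)$ points for randomized algorithms, and the proof in [6] does not give this either.

## 2 Preliminaries

### 2.1 Polytope Distance

We write $o$ for the origin and $e_j$ for the $j$-th standard basis vector. Logarithms are to base 2.

▶ **Definition 1** ($(1-\epsilon)$-approximation). Let $P\subset\mathbb{R}^d$ be finite with $o\notin conv(P)$. A point $x\in conv(P)$ is a $(1-\epsilon)$-approximation of the polytope distance if
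$$\langle p,x\rangle\ \ge\ (1-\epsilon)\|x\|^2\qquad\text{for all }p\in P. \tag{1}$$

This is Definition 4 of [6], multiplied through by $\|x\|$.

### 2.2 The Coordinator Model

Each of $k\ge2$ nodes holds a set of points, and $P$ is the union of these sets. The coordinator has no input. At each step it either halts with an output $x$, or sends a message to one node and receives a reply. A node sees only its own input and its own link. Messages are nonempty self-delimiting bit strings, and the *transcript* of a link is the concatenation of the messages on it. In a randomized algorithm all parties share a random string, and on every input the output is correct with probability at least $\frac23$.

In [6], a point together with $O(d)$ further numbers costs one unit. This presupposes a finite word length, since otherwise a node could pack its entire input into one number. We let the input coordinates lie in $\{-B,\dots,B\}$ for an arbitrary integer $B\ge2$, and let a word have $O(\log B)$ bits. Thus one **unit** carries $O(d\log B)$ arbitrary bits, and every message costs at least one unit. Local computation and the output may have unlimited precision.

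We use the following standard cut-and-paste property.

▶ **Lemma 2.** *Fix the random string, and suppose that two inputs produce the same transcript on link $i$. In the first input, replace the set of node $i$ by its set from the second input. Then all transcripts and the output remain those of the first input.*

**Proof.** Use induction on the messages. As long as the new run agrees with the first run, the coordinator and the other nodes act as in the first run. Node $i$ sees a prefix of the common transcript, so it replies as in the second run, which is also how it replies in the first. ◀

## 3 Communication Complexity of Distributed SVM

▶ **Theorem 3.** *Let $k\ge2$, $B\ge 2$ and $0\le\epsilon<\frac12$. Consider algorithms that compute a $(1-\epsilon)$-approximation for every distributed input $P\subseteq\{-B,\dots,B\}^d$ with $o\notin conv(P)$.*

*(a) Every deterministic algorithm uses $\Omega(kd)$ units on some input. If $d\ge10$, it uses $\Omega(kd^2\log B)$ bits on some input.*

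*(b) Every randomized algorithm uses $\Omega(kd)$ bits in expectation on some input.*

Since $\frac{\sqrt{17}-4}{16d}<\frac12$, this covers the whole range of $\epsilon$ in [6].

We first note that the cost is at least $k/3$ in either measure. If all nodes hold $\{2e_1\}$, the only correct output is $2e_1$. If node $i$ holds $\{e_1\}$ instead, this output violates (1). With probability at least $\frac13$ the same random string gives correct, hence different, outputs on the two inputs, and then link $i$ must be used on the first input. Summing over $i$ gives the bound.

This proves the theorem whenever the asserted cost per node is bounded by a constant. In particular, we may assume $d\ge10$.

### 3.1 Detecting Opposite Vectors

Put $m=\lfloor d/10\rfloor$ and $r=d-2m$. Identify $\mathbb{R}^{2m}$ with the first $2m$ coordinates of $\mathbb{R}^d$, and let $f_1,\dots,f_r$ be the remaining basis vectors.

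▶ **Definition 4.** A set $Q\subseteq\{-B,\dots,B\}^{2m}$ is **conflicting** if it contains a pair $q,-q$. It is **consistent** if some $w\in\mathbb{R}^{2m}$ with $\|w\|_\infty\le 2B^m$ satisfies $\langle w,q\rangle\ge1$ for all $q\in Q$. The **lift** of $Q$ is
$$P(Q)=\{q+f_1: q\in Q\}\ \cup\ \{f_{s+1}-Bf_s: 1\le s<r\}.$$

To *give $Q$ to a node* means to make $P(Q)$ its input. The union of the lifts of several sets is the lift of their union. Every lift is a legal input, because $\sum_s(B+1)^sf_s$ has positive inner product with each of its points.

The idea is that two opposite vectors, raised slightly above the origin, force a tiny polytope distance. The points $f_{s+1}-Bf_s$ achieve this effect with small integer coordinates.

▶ **Lemma 5.** *Let $\tau=1/(4B^m\sqrt d)$, and let $x$ be a $(1-\epsilon)$-approximation for $P(Q)$. If $Q$ is consistent, then $\|x\|\ge\tau$. If $Q$ is conflicting, then $\|x\|<\tau$.*

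**Proof.** If $Q$ is consistent, the vector $v=2w-\sum_sf_s$ has inner product at least 1 with every point of $P(Q)$, and hence with $x$. So $\|x\|\ge1/\|v\|\ge\tau$.

If $q,-q\in Q$, averaging (1) over the points $\pm q+f_1$ gives $\langle f_1,x\rangle\ge\|x\|^2/2$. Also, (1) gives $\langle f_{s+1},x\rangle\ge B\langle f_s,x\rangle$. Hence $\|x\|\ge\langle f_r,x\rangle\ge B^{r-1}\|x\|^2/2$, that is, $\|x\|\le2B^{1-r}$. This is less than $\tau$, since $B^{r-1-m}\ge2^{0.7d-1}>8\sqrt d$ for $d\ge10$. ◀

### 3.2 Deterministic Algorithms

**Proof of Theorem 3(a).** Let $T=\{0,\dots,B^m-1\}$. For $t\in T$ and $1\le j\le m$, let $u_{t,j}\in\mathbb{Z}^{2m}$ consist of the $m$ base-$B$ digits of $t$, lowest first, followed by $e_j\in\mathbb{R}^m$. For $a\in T^m$ define
$$Q_a=\{u_{t,j}: t\ge a_j\}\ \cup\ \{-u_{t,j}: t<a_j\}.$$
Each $Q_a$ is consistent, since the vector
$$w=(2,2B,\dots,2B^{m-1},\,1-2a_1,\dots,1-2a_m)$$
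satisfies $\langle w,u_{t,j}\rangle=2(t-a_j)+1$. For $a\ne b$ the union $Q_a\cup Q_b$ is conflicting: if, say, $a_j<b_j$, then it contains $\pm u_{a_j,j}$.

Let *run $a$* be the run in which all nodes are given $Q_a$. On any link $i$, different runs have different transcripts. Indeed, suppose that runs $a\ne b$ agree on link $i$, and give $Q_b$ to node $i$ and $Q_a$ to all other nodes. By Lemma 2 the output is that of run $a$, whose norm is at least $\tau$. But the union is now conflicting, which contradicts Lemma 5.

There are $B^{m^2}$ runs. Put $\ell=\lfloor m^2\log B\rfloor-1$. Fewer than $2^\ell\le B^{m^2}/2$ strings are shorter than $\ell$, so each link carries at least $\ell/2$ bits on average over $a$. Hence some run uses at least $k\ell/2$ bits. Together with the bound $k/3$, this gives $\Omega(kd^2\log B)$ bits, and therefore $\Omega(kd)$ units. ◀

### 3.3 Randomized Algorithms

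The preceding argument tests equality, which is cheap with randomness. We now test instead whether one vertex of a cube belongs to a random set of vertices.

**Proof of Theorem 3(b).** Put $n=2m-1$ and $V=\{-1,1\}^n$, and let $u_z=(z,1)$ for $z\in V$. For $y\in V$ and $X_2,\dots,X_k\subseteq V$, give $\{u_y\}$ to node 1 and $\{-u_z:z\in X_j\}$ to each node $j\ge2$. If $y$ lies in some $X_j$, the union is conflicting. Otherwise it is consistent, because $w=(y,1-n)$ satisfies
$$\langle w,u_z\rangle=1-2\,\mathrm{dist}(y,z),$$
where dist is the Hamming distance.

Suppose that the algorithm uses at most $C$ bits in expectation on every input. Choose $y\in V$ and $Z_2,\dots,Z_k\subseteq V$ uniformly and independently, and set $X_j=Z_j\setminus\{y\}$. Under this distribution some link $i\ge2$ carries at most $C/(k-1)$ bits in expectation. Fix such an $i$, put $c=6C/(k-1)$, and let $G$ be the event that link $i$ carries at most $c$ bits and the output satisfies $\|x\|\ge\tau$.

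Now change the experiment at node $i$ only, by setting $X_i=Z_i$. Let $\chi(y,Z_i)$ be $1$ if $y\notin Z_i$ and $-1$ otherwise. We estimate $\mathbb{E}[\chi\mathbf 1_G]$ in the changed experiment from both sides.

- **Claim 1:** $\mathbb{E}[\chi\mathbf 1_G]\ge\frac1{12}$.
- **Claim 2:** $\mathbb{E}[\chi\mathbf 1_G]\le2^{c+1-n/2}$.

**Proof of Claim 1.** Each value of $\chi$ has probability $\frac12$. Given $\chi=1$, we are back in the original distribution, where the union is consistent. By Lemma 5 and Markov's inequality, $G$ then has probability at least $\frac23-\frac16=\frac12$. Given $\chi=-1$, the union is conflicting, so $G$ implies an error and has probability at most $\frac13$. Thus $\mathbb{E}[\chi\mathbf 1_G]\ge\frac12(\frac12-\frac13)$. ◀

**Proof of Claim 2.** Fix the random string and all $Z_j$ with $j\ne i$. The input of node $i$ now depends only on $Z_i$, and all other inputs depend only on $y$. By Lemma 2, the pairs $(y,Z_i)$ for which $G$ holds with a given transcript on link $i$ form a product set $\mathcal Y\times\mathcal Z$. So $G$ is a disjoint union of fewer than $2^{c+1}$ product sets.

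For uniform $Z_i$, the signs $\chi(y,Z_i)$, $y\in V$, are independent and uniform. By Cauchy–Schwarz, each product set therefore contributes at most
$$2^{-n}\,\mathbb{E}_{Z_i}\Big|\sum_{y\in\mathcal Y}\chi(y,Z_i)\Big|\ \le\ 2^{-n}\sqrt{|\mathcal Y|}\ \le\ 2^{-n/2}.$$
Sum over the product sets and average over the choices that were fixed. ◀

The two claims give $c\ge n/2-5$, so $C\ge(k-1)(n-10)/12$. Together with $C\ge k/3$, this yields $C=\Omega(kd)$. ◀

## 4 Remarks on the Hard Instances

### 4.1 Number of Points

Neither Theorem 3 nor Theorem 6 of [6] restricts the number of points, and our proof uses this freedom. If one wants at most $d$ points per node, as in the instances of [6], and is willing to quote the $k$-OR bound [8], the geometric layer of [6] can still be shortened as follows.

A player with a vector of $d-1$ bits takes as its input points $e_d$ and those $e_j$ for which its $j$-th bit is 1. Let $x$ be a $(1-\epsilon)$-approximation for any $\epsilon<1$. If nobody holds $e_j$, then $x_j=0$ because $x\in conv(P)$. Otherwise $x_j>0$ by (1). So the support of $x$ in the first $d-1$ coordinates is the OR. Affinely independent points are used in a similar way to encode set disjointness in [2].

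### 4.2 Margin

Theorem 3 holds for constant $\epsilon$, whereas the distributed Gilbert algorithm of [6] is stated to send $O(k/\epsilon)$ points. The two are compatible, because the iteration bound behind that statement hides the squared ratio of the diameter of $P$ to its polytope distance [3]. In our instances this ratio grows with $d$. We make no claim about inputs on which it is bounded.
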